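# Exact Purification Transition in Monitored Quantum Bernoulli Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a measurement-induced phase transition in a quantized chaotic map, with Born-rule outcomes and no average over the dynamics. The system is any quantum-graph quantization of $x\mapsto Kx \bmod 1$ on $N=K^n$ cells, for example the Walsh baker map. It starts maximally mixed, and after every step each cell is read by a Gaussian detector with signal-to-noise ratio $\mu$. We prove that the purification transition lies at $\mu^2/2=\ln K$, the classical Lyapunov exponent. The purification time is of order $\ln N$ above this point and of order $(\ln N)^2$ at it. Below it, the time is $N^\theta$ up to logarithmic factors, with $\theta=\min\{1,\,2\ln K/\mu^2-1\}$. There the entropy decays to leading order as $\ln N-\theta^{-1}\ln t$, which departs from the random-matrix law when $\theta<1$. We also obtain the critical scaling functions of the entropy and the purity. The main tool is an exact isometry that assigns classical probabilities to sums of interfering amplitudes.

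*Introduction —* A repeatedly measured quantum system forgets a mixed initial state: conditioned on the outcomes, its density matrix becomes pure. As the measurements weaken, the time this takes can change from the logarithm of the Hilbert-space dimension $N$ to a power of $N$. This is the purification form of the measurement-induced phase transition (MIPT) [1,2]. Analytic results on it mostly rely on randomness in the dynamics. Under Haar-random evolution the entropy decays as $\ln(N/t)$ [3]. The same law, with $N$ replaced by the purification time, is argued to hold in generic weakly monitored many-body systems [4]. Critical points have been computed for trees of random gates, with forced outcomes [5] and with Born-rule outcomes [6].

For classical chaos, Gerbino, Giachetti, Le Doussal and De Luca [7] found a transition with a direct dynamical meaning. They modeled the spreading of trajectories by a Cayley tree, as in the planted polymer of Ref. [8]. The observer's uncertainty stays bounded when the information per measurement exceeds the Lyapunov exponent, and this threshold is the freezing point of the directed polymer [9]. Ref. [10] studies the lattice version. On the quantum side, a monitored lattice particle has been studied numerically and by perturbative renormalization [11], and Bernoulli circuits with feedback in Ref. [12].

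A tree describes a quantized map only up to the Ehrenfest time, which is of order $\ln N$. After that time exponentially many paths interfere, and it is not clear that the classical threshold survives. In this Letter we prove that it does for quantum-graph quantizations of the Bernoulli map with Gaussian detectors, whatever the phases of the quantization. We determine the von Neumann entropy at all times, in both phases and in the critical window. To our knowledge, no Born-rule purification transition had been solved for a deterministic quantized chaotic map.

*The model —* Fix an integer $K\ge2$. Split $[0,1)$ into $N=K^n$ cells, labeled by base-$K$ words $x=(x_1\dots x_n)$, and put
$$\lambda=\ln K,\qquad L=\ln N.$$
Write $y\to x$ if $x=(y_2\dots y_n\,*)$, where $*$ is any digit. The map $x\mapsto Kx \bmod 1$ has Lyapunov exponent $\lambda$. Its transition matrix is $\Lambda(x,y)=1/K$ if $y\to x$, and $0$ otherwise. Following Ref. [13], a *quantization* is any unitary $U$ with
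$$|U(x,y)|^2=\Lambda(x,y).\tag{1}$$
One example is the Walsh baker map $U|y_1\dots y_n\rangle=|y_2\dots y_n\rangle\otimes\mathsf F|y_1\rangle$, where $\mathsf F$ is the $K$-point Fourier transform [14]. We allow a different deterministic quantization $U_t$ at each step. For $t\le n$, at most one path of length $t$ joins two given cells. For $t>n$ there are $K^{t-n}$ such paths.

We use the Gaussian detectors of Ref. [7]. At time $t$, cell $x$ returns an outcome $a_t(x)$, with law $P_1=\mathcal N(\mu,1)$ if it is occupied and $P_0=\mathcal N(0,1)$ if it is empty. Let $w(a)=e^{\mu a-\mu^2/2}$ be the likelihood ratio. Let $\langle\cdot\rangle_0$ denote the average over independent outcomes of law $P_0$. Relative to this reference measure, the Kraus operator is $D_t=\mathrm{diag}\big(\sqrt{w(a_t(x))}\big)$. Define
$$V_t=D_tU_t\cdots D_1U_1,\qquad \Omega_t=V_tV_t^\dagger,\qquad Z_t=N^{-1}\mathrm{Tr}\,\Omega_t .$$
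Starting from $\rho_0=\mathbb 1/N$, the conditional state and the Born average are
$$\rho_t=\frac{\Omega_t}{NZ_t},\qquad \langle\,\cdot\,\rangle=\langle\,\cdot\;Z_t\rangle_0 .\tag{2}$$

We study the entropy $S_t=-\mathrm{Tr}\,\rho_t\ln\rho_t$, the mean purity $\Pi_t=\langle\mathrm{Tr}\,\rho_t^2\rangle$, and the purification time $t_P=\min\{t:\Pi_t\ge1/2\}$. The control parameter is
$$v=D_{\rm KL}(P_1\Vert P_0)-\lambda=\mu^2/2-\lambda .\tag{3}$$

*Mapping to a directed polymer —* For a function $F$ of $t$ outcomes, define the matrix
$$V_t[F](x_t,x_0)=\sum_{x_1,\dots,x_{t-1}}F\big(a_1(x_1),\dots,a_t(x_t)\big)\prod_{s=1}^tU_s(x_s,x_{s-1}),\tag{4}$$
where the $x_s$ now denote cells. Then $V_t=V_t[F_*]$ with $F_*=\prod_s\sqrt{w(a_s)}$. This is a polymer with complex weights. For $t\le n$, the diagonal entries of $\Omega_t$ are distributed as the tree partition function of Ref. [7].

Positive polymers on trees are analyzed by following one size-biased path [15]. A quantum particle has no definite path, but the following identity replaces it.

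**Lemma 1.** *For arbitrary unitaries $U_s$ and any Borel $F$ with $\|F\|^2:=\int|F|^2\,dP_0^{\otimes t}<\infty$,*
$$\langle V_t[F]^\dagger V_t[F]\rangle_0=\|F\|^2\,\mathbb 1 .$$

*Proof.* Row $x$ of $V_t[F]$ is row $x$ of $U_tV_{t-1}[F(\cdot,a)]$, evaluated at $a=a_t(x)$. Write $V_t[F]^\dagger V_t[F]$ as a sum over rows and average each term over its own outcome $a_t(x)$. By unitarity of $U_t$, the result is
$$\int V_{t-1}[F(\cdot,a)]^\dagger\, V_{t-1}[F(\cdot,a)]\,P_0(da).$$
Induction on $t$ finishes the proof. ∎

Let $\mathbb P$ and $\mathbb E$ refer to a single sequence $a_1,a_2,\dots$ of independent outcomes of law $P_1$. For every event $\mathcal A\subset\mathbb R^t$, Lemma 1 gives
$$N^{-1}\big\langle\|V_t[F_*1_{\mathcal A}]\|_{\rm HS}^2\big\rangle_0=\mathbb P(\mathcal A),\tag{5}$$
where HS denotes the Hilbert–Schmidt norm. Thus paths selected by the outcomes along them carry exactly their classical weight, at all times. The selection we need involves a random walk and its largest rise:
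$$X_t=\sum_{s=1}^t\big(\ln w(a_s)-\lambda\big),\qquad W_t=\max_{0\le i\le j\le t}(X_j-X_i).\tag{6}$$
Under $\mathbb P$, the increments of $X$ are Gaussian with mean $v$ and variance $\mu^2$.

*Entropy dynamics —* Sample a record by the Born rule, and then an eigenvector of $\rho_t$ with probability equal to its eigenvalue. Let $e^Y$ be the corresponding eigenvalue of $\Omega_t$. We write $\nu_t$ for probabilities and expectations in this experiment, so that
$$\nu_t[f(Y)]=N^{-1}\langle\mathrm{Tr}\,\Omega_tf(\ln\Omega_t)\rangle_0 .\tag{7}$$
In particular, $\nu_t(Y<-u)\le e^{-u}$. The law of $Y$ controls both observables, as shown in the End Matter (EM), Sec. A.

**Lemma 2.** *For arbitrary unitaries, $\langle S_t\rangle$ is nonincreasing and $\Pi_t$ is nondecreasing. Moreover, for every $u>0$,*
$$\big|\langle S_t\rangle-\nu_t[(L-Y)_+]\big|\le2,\tag{8}$$
$$\nu_t(Y>L+u)-e^{-u}\le\Pi_t\le\nu_t(Y>L-2u)+2e^{-u}.\tag{9}$$

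We now compare $Y$ with $W_t$. A rise of height $h$ is so unlikely under the reference measure that few cells can host one. The paths containing such a rise therefore add up to a matrix of small rank.

**Proposition 3.** *Suppose that each unitary $U_s$ has at most $K$ nonzero entries per row. For $h,u>0$,*
$$\nu_t(Y\le h-u)\le\mathbb P(W_t<h)+t\,e^{-u}\,\mathbb P\big(\sup_kX_k\ge h\big).\tag{10}$$

*Proof.* Let $\tau$ be the first time at which $W\ge h$. Then
$$V_t[F_*1_{\tau\le t}]=\sum_{s\le t}D_tU_t\cdots D_{s+1}U_{s+1}\,V_s[F_*1_{\tau=s}].$$
The rank $R$ of this matrix is at most the total number of nonzero rows of the matrices $V_s[F_*1_{\tau=s}]$.

Let $\sigma$ be the first time at which $X\ge h$. If row $x$ at time $s$ is nonzero, then for some $k$ there is a path of $k$ cells ending at $(s,x)$ whose outcomes satisfy $\sigma=k$. There are at most $K^k$ candidate paths. Since $\prod_{i\le k}w(a_i)=K^ke^{X_k}$, each qualifies with reference probability at most $K^{-k}e^{-h}\,\mathbb P(\sigma=k)$. Hence
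$$\langle R\rangle_0\le Nt\,e^{-h}\,\mathbb P(\sigma<\infty).$$

By the Eckart–Young theorem, the eigenvalues of $\Omega_t$ other than the $R$ largest sum to at most $\|V_t[F_*1_{\tau>t}]\|_{\rm HS}^2$. The eigenvalues not exceeding $e^{h-u}$ therefore sum to at most this quantity plus $Re^{h-u}$. Average and use Eq. (5). ∎

The converse bound must exclude that interference concentrates weight in some other way. It uses the full structure (1) and is proved in EM, Sec. D.

**Proposition 4.** *Let the $U_s$ be quantizations and let $A>0$. Assume $t\ge1$, and that $t\le n$ or $vL\ge-A$. There is $C=C(K,A)$ such that, for $h,u>0$ with $Ct^6e^h\le N$,*
$$\nu_t(Y>h+u)\le\mathbb P(W_t\ge h)+Ct^{3/2}e^{-u/4}.\tag{11}$$

*Purification time —* These bounds suggest that the state purifies when the walk first rises by $L$. For $v<0$ such a rise is a rare event, and it is classical that one waits about $N^{2|v|/\mu^2}$ steps for it [16]. It competes with the accumulation of small fluctuations, which purifies any unitary dynamics in $O(N)$ steps. Accordingly, for $v<0$ define
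$$\theta=\min\Big\{1,\ \frac{2\lambda}{\mu^2}-1\Big\}.\tag{12}$$

**Theorem 1.** *Fix $K\ge2$ and $\mu>0$, and let $N=K^n\to\infty$. For the model (1)–(2), the following hold uniformly in $t\ge1$ and in the quantizations $U_s$.*

*(a) If $v>0$, then $\langle S_t\rangle=(L-vt)_++O(\sqrt L)$ and $t_P=L/v+O(\sqrt L)$.*

*(b) If $v=0$, then $t_P\sim T_*L^2/\mu^2$, where $T_*\approx0.76$ is the median exit time of standard Brownian motion from $(-1,1)$.*

*(c) If $v<0$, then for a constant $C=C(K,\mu)$,*
$$\langle S_t\rangle=\Big(L-\frac{\ln t}{\theta}\Big)_++O(\ln L),\qquad L^{-C}N^\theta\le t_P\le L^CN^\theta .\tag{13}$$
*If moreover $\mu^2<\lambda$, the entropy error is $O(1)$ and $N/C\le t_P\le CN$.*

The proof is in EM, Sec. E. The mixed phase has two parts. For $\mu^2<\lambda$ the random-matrix law $\ln(N/t)$ holds, although the dynamics contains no randomness. For $\lambda<\mu^2<2\lambda$, purification is driven by rare stretches of the record. The coefficient $1/\theta$ then exceeds one and diverges at the transition. The transition itself is at the freezing point found in Ref. [7].

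The upper bounds on $\langle S_t\rangle$ and $t_P$ use only that each row of $U_s$ has at most $K$ nonzero entries. To the stated accuracy, no fixed sequence of unitaries with this sparsity stays mixed longer than a quantized Bernoulli map.

*Critical regime —* Near and above the transition, a single formula describes the entropy.

**Theorem 2.** *Consider the model (1)–(2) with $\mu\le A$. Assume $t\ge1$, and that $t\le n$ or $vL\ge-A$. There is $C=C(K,A)$ such that, with $\delta_t=C\ln(t+1)$,*
$$\big|\langle S_t\rangle-\mathbb E(L-W_t)_+\big|\le\delta_t,\tag{14}$$
$$\mathbb P(W_t\ge L+\delta_t)-\frac3t\le\Pi_t\le\mathbb P(W_t\ge L-\delta_t)+\frac3t .\tag{15}$$

This is also proved in EM, Sec. E. To extract the scaling functions, let $N\to\infty$ with $vL/\mu^2\to g\in\mathbb R$ and $\mu^2t/L^2\to T>0$. The walk is a sampled Brownian motion with drift, so $W_t/L$ converges in law to
$$\mathcal W=\max_{0\le s\le s'\le T}\big[B_{s'}-B_s+g(s'-s)\big],$$
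where $B$ is standard Brownian motion. For $g=0$, Lévy's theorem identifies the law of $\mathcal W$ with that of $\max_{s\le T}|B_s|$. This law has no atoms, and by the Cameron–Martin theorem the same holds for every $g$. Theorem 2 therefore gives
$$\frac{\langle S_t\rangle}{L}\to\mathbb E(1-\mathcal W)_+,\qquad \Pi_t\to\mathbb P(\mathcal W\ge1).\tag{16}$$
These limits depend neither on $K$ nor on the quantization. At $g=0$ they are $\int_0^1\Phi(T/b^2)\,db$ and $1-\Phi(T)$, where
$$\Phi(T)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\,e^{-(2k+1)^2\pi^2T/8}\tag{17}$$
is the probability that $B$ stays in $(-1,1)$ up to time $T$.

For $v=0$ and $1\ll t\ll L^2$, Eq. (14) gives
$$L-\langle S_t\rangle\sim\mu\sqrt{\pi t/2}.$$
This is $\pi/2$ times the critical amplitude $\mu\sqrt{2t/\pi}$ of the tree [7]. The tree amplitude is the mean *current* height of the walk above its minimum, whereas the quantum one is the mean of the *largest* height reached so far. The physical reason is that classical spreading erases acquired information, while unitary spreading preserves it.

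*Conclusions —* For quantized Bernoulli maps with Gaussian detectors, the threshold of classical state estimation is also the exact threshold of quantum purification. The quantum problem has its own critical scaling functions and a mixed phase with a continuously varying exponent. Our detectors resolve single cells and so are nonlocal in the $n$ digits. The anomalous law (13) therefore does not contradict the predictions of Ref. [4] for locally monitored chains.

We have not treated non-Gaussian detectors, or quantizations with dense matrices such as the Balazs–Voros baker map. Lemma 1 holds for every unitary, so it is available for these problems too.

# End Matter

## A. Bounds valid for all unitaries

We use minors of $\Omega_t$, a standard device in the theory of purification [17]. Let $e_k$ denote the $k$-th elementary symmetric function of the eigenvalues, which is also the sum of the principal $k\times k$ minors. Unitary steps preserve it. A measurement multiplies each principal minor by $k$ independent factors $w$ of mean one. Hence
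$$\langle e_k(\Omega_t)\rangle_0=\binom Nk.\tag{A1}$$

**Proof of Lemma 2.** The matrix $M=V_t^\dagger V_t$ is a martingale under $\langle\cdot\rangle_0$ and has the same spectrum as $\Omega_t$. The function $(\mathrm{Tr}M)\,S(M/\mathrm{Tr}M)$ is concave and $\mathrm{Tr}M^2/\mathrm{Tr}M$ is convex. Jensen's inequality gives both monotonicity statements.

Let $q=e^Y/(NZ_t)$ be the sampled eigenvalue of $\rho_t$. Then $\langle S_t\rangle=\nu_t[-\ln q]$ and $\Pi_t=\nu_t[q]$. By Eq. (2), and by Eq. (A1) with $k=2$,
$$\nu_t(Z_t<e^{-u})\le e^{-u},\qquad \nu_t[(1-q)Z_t]=\frac{2\langle e_2(\Omega_t)\rangle_0}{N^2}\le1.\tag{A2}$$

Now $-\ln q-(L-Y)_+=\min\{-\ln q,\ \ln Z_t\}$. By Eq. (A2), this is below $-u$ with probability at most $e^{-u}$, and above $u$ with probability at most $\min\{1,(e^u-1)^{-1}\}$. Its mean therefore lies in $[-1,2\ln2]$, which proves Eq. (8).

If $Y>L+u$, then $Z_t>e^u$, so $\nu_t[(1-q)1_{Y>L+u}]\le e^{-u}$. If $Y\le L-2u$ and $Z_t\ge e^{-u}$, then $q\le e^{-u}$. These two facts give Eq. (9). ∎

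**Proposition 5.** *For arbitrary unitaries and $t\ge1$, with $\kappa=\mu^2t/(2N)$,*
$$\langle S_t\rangle\le1+\ln(1+1/\kappa),\qquad \Pi_t\ge1-2e^{-\kappa}.$$

*Proof.* Let $\bar a$ be the mean of all $Nt$ outcomes. Under $\langle\cdot\rangle_0$ it is Gaussian with variance $1/(Nt)$ and independent of the centered outcomes. We have $\Omega_t=e^{\mu t\bar a}\Omega'$, where $\Omega'$ depends only on the centered outcomes. So does $\rho_t$.

Born averages of functions of $\rho_t$ can thus be computed with the weight $Z'=e^\kappa\,\mathrm{Tr}\,\Omega'/N$. Since $\langle e^{k\mu t\bar a}\rangle_0=e^{k^2\kappa}$, Eq. (A1) gives
$$\langle k!\,e_k(\rho_t)\,Z'^k\rangle_0\le e^{-k(k-1)\kappa}.$$

Order the eigenvalues of $\rho_t$ as $q_1\ge q_2\ge\cdots$. The quantity $k!\,e_k(\rho_t)$ is the probability that $k$ independent samples from $(q_i)$ are distinct, so it is at least $(\sum_{i\ge k}q_i)^k$. Let $I$ be the index of the sampled eigenvalue. By Jensen's inequality,
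$$\nu_t(I\ge k)\le\big\langle Z'\,(k!\,e_k(\rho_t))^{1/k}\big\rangle_0\le e^{-(k-1)\kappa}.$$
Hence $\nu_t[I]\le1+1/\kappa$. By concavity, $\langle S_t\rangle$ is at most the Shannon entropy of $I$, which is at most $1+\ln\nu_t[I]$. The purity bound follows from $\mathrm{Tr}\rho_t^2\ge1-2(1-q_1)$ and the case $k=2$. ∎

## B. Three estimates on path sums

From now on the $U_s$ are quantizations. Let $\mathcal F_s$ be generated by the outcomes up to time $s$. For a function $F$ of $s$ outcomes, let $r[F](x)$ be the squared norm of row $x$ of $V_s[F]$, and put $Z[F]=N^{-1}\sum_xr[F](x)$. For a random function on the cells, write
$$\|f\|_p^p=N^{-1}\sum_x\langle|f(x)|^p\rangle_0 .$$
Throughout, $1<p\le2$ and $\alpha=\langle\sqrt w\rangle_0=e^{-\mu^2/8}$. We only use functions with $|F|\le F_*$, so all moments are finite.

**Rows control the spectrum.** Let $F$ be a function of $t$ outcomes with $\|F\|\le1$, and set
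$$J=\sum_{s=1}^t\Big\|\int r[F(\cdot,z)]\,P_0^{\otimes(t-s)}(dz)\Big\|_p^p ,$$
where $z$ stands for the last $t-s$ arguments. Then
$$N^{-1}\big\langle\mathrm{Tr}(V_t[F]^\dagger V_t[F])^p\big\rangle_0\le1+4J,\qquad \langle Z[F]^p\rangle_0\le1+4N^{1-p}J.\tag{B1}$$

To prove this, let $M_s=\int V_s[F(\cdot,z)]^\dagger V_s[F(\cdot,z)]\,P_0^{\otimes(t-s)}(dz)$. By the proof of Lemma 1, $M_s$ is a martingale starting at $\|F\|^2\mathbb 1$. Splitting into rows gives $M_s=\sum_xR_s(x)$. The matrices $R_s(x)$ are positive and are independent given $\mathcal F_{s-1}$. The trace of $R_s(x)$ is the integral appearing in $J$.

Reveal the outcomes one at a time. Each adds to the martingale a term $R-\bar R$, where $R=R_s(x)$ and $\bar R$ is its conditional mean. The Clarkson–McCarthy inequality [18] states that, for $1\le p\le2$ and matrices $G,H$,
$$\mathrm{Tr}|G+H|^p+\mathrm{Tr}|G-H|^p\le2\,\mathrm{Tr}|G|^p+2\,\mathrm{Tr}|H|^p .$$
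Let $R'$ be a conditionally independent copy of $R$. Jensen's inequality and the symmetry of $R-R'$ give, for fixed $G$,
$$\langle\mathrm{Tr}|G+R-\bar R|^p\rangle_0\le\langle\mathrm{Tr}|G+R-R'|^p\rangle_0\le\mathrm{Tr}|G|^p+4\langle(\mathrm{Tr}R)^p\rangle_0 .$$
Summing over $(s,x)$ proves the first bound in Eq. (B1). The same argument applied to the scalars $\mathrm{Tr}R/N$ proves the second.

**One unitary step.** Let $F$ be a function of $s$ outcomes and write $r=r[F]$. Let $r^+(x)$ be the squared norm of row $x$ of $U_{s+1}V_s[F]$. Let $\bar r$ be the conditional mean of $r$ given $\mathcal F_{(s-n)_+}$. For $0<\epsilon\le1$,
$$\|r^+\|_p^p\le K^{1-p}\big[(1+\epsilon)\|r\|_p^p+C\epsilon^{-2}\|\bar r\|_p^p\big],\qquad C=C(K).\tag{B2}$$

Indeed, $r^+(x)\le K^{-1}\big(\sum_{y\to x}\sqrt{r(y)}\big)^2$. For $b_1\ge\dots\ge b_K\ge0$,
$$\Big(\sum_ib_i\Big)^{2p}\le(1+\epsilon)b_1^{2p}+C\epsilon^{-2}(b_1b_2)^p .$$
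Here the first term suffices when $b_2\le\epsilon b_1/(15K)$, and the second suffices otherwise.

Two distinct parents $y,y'$ of a cell differ in their first digit. Their sets of $i$-step ancestors are therefore disjoint for $0\le i\le n-1$. It follows that $r(y)$ and $r(y')$ are independent given $\mathcal F_{(s-n)_+}$. Since $p/2\le1$,
$$\big\langle(r(y)r(y'))^{p/2}\big\rangle_0\le\big\langle(\bar r(y)\bar r(y'))^{p/2}\big\rangle_0\le\tfrac12\big\langle\bar r(y)^p+\bar r(y')^p\big\rangle_0 .$$
Sum over $x$ and over pairs of parents. Each cell is a parent of $K$ cells, which gives Eq. (B2).

**The conditional mean.** If $s\le n$, uniqueness of paths gives $\bar r=\|F\|^2$.

Suppose $s>n$. Relabel the last $n$ times as $1,\dots,n$, marking their unitaries and outcomes by primes. For $z\in\mathbb R^n$, put $\Psi(z)=V_{s-n}[F(\cdot,z)]$. Let $\Psi^{(j)}$ be its $P_0$-average over $z_1,\dots,z_j$. Define
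$$\Psi_j=\Psi^{(j-1)}-\Psi^{(j)}\quad(j<n),\qquad \Psi_n=\Psi^{(n-1)},$$
$$f_j(x)=\int\big\|\text{row }x\text{ of }U_j'\cdots U_1'\Psi_j(z)\big\|^2\,P_0^{\otimes n}(dz).$$
Then
$$\bar r=\sum_{j=1}^n\Lambda^{n-j}f_j .\tag{B3}$$

To see this, insert $\Psi=\sum_j\Psi_j$ in the sum over the last $n$ steps of Eq. (4). Since $\Psi_j$ does not depend on $z_1,\dots,z_{j-1}$, the first $j$ steps sum to $U_j'\cdots U_1'$. The rest of the path is determined by the cell $x_j$ and the final cell.

The resulting terms, indexed by $(j,x_j)$, are orthogonal given $\mathcal F_{s-n}$. Indeed, for $j<n$ the term $(j,x_j)$ has mean zero in $a_j'(x_j)$, and no other term with index $j'\ge j$ involves that outcome. Adding their mean squared norms gives Eq. (B3).

The matrix $\Lambda^{n-j}$ is doubly stochastic, with entries at most $K^j/N$. Setting $m_j=N^{-1}\sum_xf_j(x)$, we obtain
$$\Lambda^{n-j}f_j\le K^jm_j,\qquad \|\Lambda^{n-j}f_j\|_2^2\le K^j\langle m_j^2\rangle_0,\qquad m_j\le\frac1N\int\|\Psi^{(j-1)}\|_{\rm HS}^2\,dP_0^{\otimes n}.\tag{B4}$$

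## C. Moments in the mixed phase

**Proposition 6.** *Let $1<p\le2$ and suppose that $\Delta:=1-e^{(p-1)(p\mu^2/2-\lambda)}>0$. There is $C=C(K,\mu)$ such that, with $\Gamma=(2/\Delta)^C$,*
$$\nu_t\big[e^{(p-1)Y}\big]\le\Gamma t\qquad\text{for }1\le t\le N^{p-1}/\Gamma.\tag{C1}$$

*Proof.* Take $F=F_*$, so that $r_s(x)=\Omega_s(x,x)$. Put
$$b_s=\|r_s\|_p^p,\qquad b=\max_{s\le t}b_s,\qquad \zeta=\langle Z_t^p\rangle_0 .$$
Then $b_0=1$, and $1\le\langle Z_s^p\rangle_0\le\zeta$ for $s\le t$.

We first bound the possible refocusing of the state by later unitary steps. Let
$$\gamma_s=\sup_Q\|\mathrm{diag}(Q\Omega_sQ^\dagger)\|_p^p,$$
where $Q$ ranges over deterministic unitaries. Write
$$QV_s=\alpha\,QU_sV_{s-1}+Q(D_s-\alpha)U_sV_{s-1}.$$
Given $\mathcal F_{s-1}$, row $x$ of the second term is a sum of independent centered vectors. Its norm has fourth moment at most $C\big(\sum_y|Q(x,y)|^2r_{s-1}^+(y)\big)^2$, and Jensen's inequality gives the corresponding bound on its $2p$-th moment. The matrix $|Q(x,y)|^2$ is doubly stochastic, and $\|r_{s-1}^+\|_p^p\le b_s$. Minkowski's inequality therefore yields
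$$\gamma_s^{1/(2p)}\le\alpha\,\gamma_{s-1}^{1/(2p)}+Cb_s^{1/(2p)} .$$
Since $\alpha<1$ and $\gamma_0=1$, we get $\gamma_s\le Cb$ for $s\le t$.

In Eq. (B3) we now have $f_j\le\alpha^{2(j-1)}\mathrm{diag}(Q\Omega_{s-n}Q^\dagger)$, with $Q=U_j'\cdots U_1'$. In particular $m_j\le Z_{s-n}$. Fix an integer $\ell\ge1$. Use the first bound of Eq. (B4) for $j\le\ell$, and $\gamma_{s-n}\le Cb$ for $j>\ell$. This gives
$$\|\bar r_s\|_p^p\le C\big(K^{2\ell}\zeta+\alpha^{2\ell}b\big),$$
which also holds for $s\le n$.

Next, $b_{s+1}=\langle w^p\rangle_0\|r_s^+\|_p^p$ and $K^{1-p}\langle w^p\rangle_0=1-\Delta$. Eq. (B2) with $\epsilon=\Delta/2$ gives
$$b_{s+1}\le(1-\Delta/2)\,b_s+C\Delta^{-2}\big(K^{2\ell}\zeta+\alpha^{2\ell}b\big).$$
Hence $b\le C\Delta^{-3}(K^{2\ell}\zeta+\alpha^{2\ell}b)$. Choose $\ell$ of order $\ln(2/\Delta)$ so that the coefficient of $b$ on the right is at most $1/2$. Then $b\le\Gamma_0\zeta$ with $\Gamma_0=(2/\Delta)^C$.

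Finally, apply Eq. (B1) with $J\le t\Gamma_0\zeta$. For $t\le N^{p-1}/(8\Gamma_0)$, its second inequality gives $\zeta\le2$. Its first inequality then gives $N^{-1}\langle\mathrm{Tr}\,\Omega_t^p\rangle_0\le9\Gamma_0t$, which is Eq. (C1). ∎

## D. Proof of Proposition 4

Let $\mathcal A=\{W_t<h\}$. For $0\le s\le t$ and $z\in\mathbb R^{t-s}$, define
$$F_s^z(a_1,\dots,a_s)=1_{\mathcal A}(a_1,\dots,a_s,z)\prod_{i\le s}\sqrt{w(a_i)},\qquad \eta(z)=h-\max_{0\le j\le t-s}X_j(z).$$
Here $X_j(z)$ is the walk (6) built from $z$. We have $\eta\le h$, and $F_s^z=0$ unless $\eta(z)>0$. Prepending an outcome $a$ to $z$ gives
$$\frac{w(a)}K\,e^{\eta(a,z)}\le e^{\eta(z)}.\tag{D1}$$
Set
$$\beta_s=\sup_ze^{-\eta(z)}\|r[F_s^z]\|_2^2,\qquad \zeta=\max\Big\{1,\ \sup_{s,z}\langle Z[F_s^z]^2\rangle_0\Big\}.$$
Both are finite, and $\beta_0\le1$.

We first bound $\bar r$ for $F=F_s^z$. If $s>n$, then
$$\Psi(z')=\prod_i\sqrt{w(z_i')}\;V_{s-n}\big[F_{s-n}^{(z',z)}\big].$$
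The measure $\sqrt w\,dP_0$ has mass $\alpha$, and $w\,dP_0$ has mass one. By Cauchy–Schwarz and Eq. (B4), $m_j$ is at most $\alpha^{2(j-1)}$ times an average of $Z[F_{s-n}^{(z',z)}]$ over a probability measure on $z'$. Hence
$$\|\Lambda^{n-j}f_j\|_2^2\le K^j\alpha^{4(j-1)}\zeta=Ke^{-v(j-1)}\zeta\le Ke^{A/\lambda}\zeta .$$
The equality uses the Gaussian identity $K\alpha^4=e^{-v}$. The last step uses $vL\ge-A$, which is assumed because $t\ge s>n$. Summing the $n\le t$ terms of Eq. (B3) gives
$$\|\bar r\|_2^2\le Ct^2\zeta\,1_{\eta(z)>0}\le Ct^2\zeta\,e^{\eta(z)}.$$
This bound also holds for $s\le n$.

Row $x$ of $V_{s+1}[F_{s+1}^z]$ equals $\sqrt{w(a)}$ times row $x$ of $U_{s+1}V_s[F_s^{(a,z)}]$, evaluated at $a=a_{s+1}(x)$. Apply Eq. (B2) for each fixed $a$, with $p=2$ and $\epsilon=1/t$:
$$\|r[F_{s+1}^z]\|_2^2\le\big[(1+1/t)\beta_s+Ct^4\zeta\big]\int\frac{w(a)}K\,e^{\eta(a,z)}\,P_1(da).$$
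By Eq. (D1), $\beta_{s+1}\le(1+1/t)\beta_s+Ct^4\zeta$. Thus $\beta_s\le Ct^5\zeta$ for all $s\le t$.

Now apply Eq. (B1) with $p=2$ to each $F_s^z$. The integrals in $J$ are averages of $r[F_{s'}^{(z',z)}]$ over independent $z_i'$ of law $P_1$. Therefore $J\le Ct^6e^h\zeta$, and
$$\zeta\le1+Ct^6e^h\zeta/N .$$
If the constant in the hypothesis of the proposition is large enough, this forces $\zeta\le2$. The matrix $M=V_t[F_*1_{\mathcal A}]^\dagger V_t[F_*1_{\mathcal A}]$ then satisfies
$$N^{-1}\langle\mathrm{Tr}M^2\rangle_0\le Ct^6e^h .$$

Let $E$ be the spectral projection of $V_t^\dagger V_t$ onto eigenvalues above $e^{h+u}$. Then $\langle\mathrm{Tr}E\rangle_0\le Ne^{-h-u}$. By Cauchy–Schwarz,
$$N^{-1}\langle\mathrm{Tr}\,ME\rangle_0\le(Ct^6e^{-u})^{1/2}.$$
Also $\nu_t(Y>h+u)=N^{-1}\langle\|V_tE\|_{\rm HS}^2\rangle_0$. Split $V_t=V_t[F_*1_{\mathcal A^c}]+V_t[F_*1_{\mathcal A}]$. The triangle inequality and Eq. (5) give
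$$\nu_t(Y>h+u)^{1/2}\le\mathbb P(W_t\ge h)^{1/2}+(Ct^6e^{-u})^{1/4}.$$
If the last term is at most one, squaring gives Eq. (11). Otherwise Eq. (11) is trivial. ∎

## E. Proofs of the theorems

**Theorem 2.** Take $u=C_0\ln(t+1)$ with $C_0$ large. Propositions 3 and 4 give
$$\mathbb P(W_t\ge h+u)-\frac1t\le\nu_t(Y>h)\le\mathbb P(W_t\ge h-u)+\frac1t .\tag{E1}$$
The lower bound holds for all $h>0$. The upper bound holds for all $h\le L$, and is trivial when $h\le u$. Combined with Eq. (9), this proves Eq. (15).

For the entropy, note that $(L-Y)_+=L-\min\{Y,L\}$. Each measurement multiplies $\langle\mathrm{Tr}\,\Omega^2\rangle_0$ by at most $\langle w^2\rangle_0=e^{\mu^2}$. Also, $W_t$ is at most the sum of the absolute increments of $X$. Consequently, both $\nu_t(Y>h)$ and $\mathbb P(W_t>h)$ are at most $e^{C_1t-h}$, with $C_1=C_1(K,A)$.

Integrate Eq. (E1) over $0<h<\min\{L,C_1t\}$. The levels above $C_1t$ and the negative part of $Y$ contribute $O(1)$. We obtain
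$$\big|\nu_t[\min\{Y,L\}]-\mathbb E\min\{W_t,L\}\big|\le u+C .$$
With Eq. (8), this proves Eq. (14). ∎

**Theorem 1(a).** For $v>0$, the difference $W_t-X_t$ lies between $0$ and $\max_i(-X_i)+\max_j(X_j-X_t)$. Both maxima have bounded mean, so $\mathbb E|W_t-vt|\le C\sqrt t$. Theorem 2 gives the entropy formula for $t\le2L/v$ and, with Markov's inequality, the estimate on $t_P$. Monotonicity of $\langle S_t\rangle$ covers later times.

**Theorem 1(b).** This follows from Eq. (16) at $g=0$, because $\Pi_t$ is nondecreasing and $\Phi$ is continuous and strictly decreasing.

**Theorem 1(c), lower bounds.** If $\mu^2<\lambda$, use Proposition 6 with $p=2$, so that $\Gamma$ is constant. Otherwise take $p=1+\theta-1/L$. Then $\Delta\ge c/L$, $\Gamma\le L^C$ and $N^{p-1}=N^\theta/e$.

For $t\le N^{p-1}/\Gamma$, Jensen's inequality and Eq. (8) give
$$\langle S_t\rangle\ge L-\frac{\ln(\Gamma t)}{p-1}-2 .$$
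This is the claimed bound in that range. For larger $t$ the claim follows from $\langle S_t\rangle\ge0$.

In the same range, Eq. (9) with $u=2$ and Markov's inequality give
$$\Pi_t\le e^4\,\Gamma tN^{1-p}+2e^{-2}.$$
Hence $t_P\ge cN^{p-1}/\Gamma$.

**Theorem 1(c), upper bounds.** If $\theta=1$, they follow from Proposition 5. Suppose $\theta=2|v|/\mu^2<1$. Then $e^{\theta X_k}$ is a martingale under $\mathbb P$, so
$$\mathbb P\big(\sup_kX_k\ge h\big)\le e^{-\theta h}.$$
For $h\ge1$ and $k=\lceil h/|v|\rceil$, the Gaussian tail satisfies $\mathbb P(X_k\ge h)\ge ch^{-1/2}e^{-\theta h}$.

Given $t$, put $h=\theta^{-1}\ln(t/L^3)$, and suppose first that $1\le h\le2L$. Using $\lfloor t/k\rfloor$ disjoint blocks of length $k$, we get $\mathbb P(W_t<h)\le e^{-cL^{3/2}}$. Proposition 3 with $u=5\ln L$ then gives, for large $N$,
$$\nu_t(Y\le h-5\ln L)\le2L^{-2}.\tag{E2}$$
By Eq. (8), $\langle S_t\rangle\le(L-\theta^{-1}\ln t)_++C\ln L$. This bound is trivial when $h<1$, and it extends to $h>2L$ by monotonicity.

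Finally, take the first $t$ for which $h\ge L+6\ln L$. Eqs. (9) and (E2) give $\Pi_t\ge1-L^{-1}-2L^{-2}$. Therefore $t_P\le L^CN^\theta$. ∎
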